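\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Th}{T_{1/2}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\tr}{tr}

\title{A local criterion for concentration of the covering time\\ for structured coupon collectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

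\begin{document}
\maketitle

\begin{abstract}
Independent copies of a random subset $X$ of an $n$-set $V$, called coupons, arrive at the times of a Poisson process, and $T$ is the time at which they first cover $V$. Falgas-Ravry, Larsson and Markstr\"om gave sufficient conditions for $T$ to be sharply concentrated. We give a necessary and sufficient one: each possible value of $X$, taken on its own, must be covered by time $(1+o(1))\E T$ with probability tending uniformly to one.

For balanced $X$ we deduce sharp concentration whenever the coupons have size at most $n^{1/2+o(1)}$, where the previous bound was $n^{o(1)}$. For transitive $X$, size $o(n)$ is enough. Both ranges are best possible, and our bounds on the standard deviation are attained up to absolute constants. For balanced coupons of size $o(n)$ we also weaken the correlation conditions which force $T=(1+o(1))n\log n/\E|X|$.
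\end{abstract}

\section{Introduction}
In this paper we ask when the time $T$ needed to cover a finite set by independent random subsets is sharply concentrated. Falgas-Ravry, Larsson and Markstr\"om~\cite{FLM} approached this question with the second moment method. Their general concentration theorems apply when $T$ is close to the first moment bound. They leave out the `fast' collectors, which finish earlier because of structure in their coupons.

We show that concentration can be tested on one coupon at a time, and that the test can often be carried out without knowing where the threshold lies. This gives the exact range of coupon sizes which guarantees concentration, both for balanced and for transitive collectors. In particular, the problem from~\cite[Section 6]{FLM} of finding conditions under which a transitive $\mu$-uniform collector is sharply concentrated has a simple answer when $\mu=o(n)$: no condition is needed. We also answer in the negative the question from the same section of whether $\mu=cn$ suffices for a small constant $c$.

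Section~\ref{sec:prelim} contains elementary bounds. The main results are stated in Section~\ref{sec:results} and proved in the rest of Section~\ref{sec:general}. In Section~\ref{sec:fast} we use fast collectors to show that they are sharp. Section~\ref{sec:appl} gives two applications, and we close with an open problem.

\subsection{Definitions}
Let $X$ be a random subset of an $n$-set $V$, and put $h(S)=\Pr(X=S)$. The members of $\cS=\{S: h(S)>0\}$ are the \emph{possible coupons}. We write
\[
q_x=\Pr(x\in X),\qquad q_{xy}=\Pr(x,y\in X),\qquad \mu=\E|X|,\qquad M=\max_{S\in\cS}|S|,
\]
and always assume that every $q_x$ is positive. As in~\cite{FLM}, $X$ is \emph{balanced} if all the $q_x$ equal $q:=\mu/n$. It is \emph{transitive} if its law is invariant under a transitive group of permutations of $V$, and \emph{$k$-uniform} if $|X|=k$ almost surely. Transitive variables are balanced.

Independent copies of $X$ arrive at the times of a Poisson process of rate $1$. Let $U_t$ be the set of elements still uncovered at time $t$, and let $\tau_A=\inf\{t\ge0: U_t\cap A=\emptyset\}$. The \emph{covering time} is $T=\tau_V$. Its distribution function is $p(t)=\Pr(T\le t)$, its median is $\Th$ and its standard deviation is $\sd(T)$. The passage to discrete time is explained in Section~\ref{sec:discrete}.

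Asymptotic statements concern a sequence of collectors with $n\to\infty$, and \emph{whp} means with probability tending to $1$. We call $T$ \emph{sharply concentrated} if $T/f(n)\to1$ in probability for some deterministic $f$. Logarithms are natural, and $\logit u=\log\frac{u}{1-u}$.

\subsection{Some examples}
Our first example shows that transitive collectors need have very little further structure.

\begin{example}\label{ex:group}
Let $A$ be a non-empty subset of a finite group $V$, and let $X=gA$ for a uniformly random $g\in V$. Then $X$ is transitive and $|A|$-uniform.
\end{example}

The second combines the two sources of fast coverage identified in~\cite{FLM}, namely lotteries and collecting on a smaller set.

\begin{example}\label{ex:rows}
Let $V$ consist of $m\ge2$ disjoint rows of size $N$, where $2m$ divides $N$. For $r\in\{1,2,m\}$, form $Y_r$ by choosing $r$ distinct rows uniformly at random and taking an independent uniformly random $(N/r)$-subset of each. Let $X_\rho$ be a copy of $Y_1$ with probability $\rho$, and a copy of $Y_m$ otherwise. All these variables are transitive and $N$-uniform, with $q=1/m$.
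\end{example}

\subsection{Previous work on coupon collecting}
The classical literature is surveyed in~\cite{FLM}; for later work on uniformly random $k$-sets see~\cite{BS,BT}. The result that we set out to improve is the following part of~\cite[Theorem 3.3]{FLM}. Throughout, theorem and section numbers refer to arXiv versions.

\begin{theorem}[Falgas-Ravry--Larsson--Markstr\"om]\label{thm:FLM}
Let $X$ be balanced. Each of the following conditions implies that whp $T=(1+o(1))\frac{n\log n}{\mu}$:
\begin{enumerate}[(a)]
\item $M=n^{o(1)}$;
\item $q_{xy}=o\bigl(\frac{\mu}{n\log n}\bigr)$ uniformly over all but $n^{1+o(1)}$ pairs;
\item $q_{xy}$ is the same for all $x\ne y$, and $M=o(n/\log n)$.
\end{enumerate}
\end{theorem}

All three cases are derived there from the second moment condition
\begin{equation}\label{eq:FLM}
n^{-2}\sum_{x,y}e^{tq_{xy}}=1+o(1).
\end{equation}

For arbitrary $X$, Aldous~\cite{A91} worked with the random set $B$ of elements covered last. Write $c(A)=\E\tau_A$. He proved that in discrete time
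\begin{equation}\label{eq:Aldous}
\Var T=O\bigl(\E T\cdot\E c(B)\bigr),
\end{equation}
and that if $\E T\to\infty$, then sharp concentration is equivalent to $\E c(B)=o(\E T)$. The law of $B$ is usually out of reach. The general way around this, used in~\cite{A22}, is to note that $B$ lies inside a coupon. This gives concentration when every possible coupon is covered in expected time $o(\E T)$. Our criterion relaxes $o(\E T)$ to $(1+o(1))\E T$, in probability, at which point the condition becomes necessary too.

Our main tool comes from the theory of sharp thresholds. Bourgain~\cite[Appendix]{Fr} showed that a monotone property with a coarse threshold can be made noticeably more likely by adding boundedly many elements. Keevash, Lifshitz, Long and Minzer~\cite{KLLM} found the optimal quantitative form of this statement, using hypercontractivity for global functions. Carenini applied their theorem to random $k$-SAT, and~\eqref{eq:Aldous} has also been used for that model; see the introduction of~\cite{SAT} for an account. Those arguments depend on the structure of clauses. The related inequalities on Poisson space in~\cite{BO,NPY} need sign conditions on differences which covering events do not satisfy in general.

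\section{Preliminaries: discrete time and elementary bounds}\label{sec:prelim}

\subsection{Discrete time}\label{sec:discrete}
Let $\tau'_A$ be the number of coupons needed to cover $A$. Given $\tau'_A$, the time $\tau_A$ is a sum of $\tau'_A$ independent standard exponential variables. Hence
\[
\E\tau_A=\E\tau'_A,\qquad \Var\tau_A=\Var\tau'_A+\E\tau_A,\qquad \E(\tau_A-\tau'_A)^2=\E\tau_A\le\E T.
\]
So all our upper bounds on $\sd(T)$ hold for the discrete collector as well. Our statements about sharp concentration and the asymptotic value of $T$ carry over whenever $\E T\to\infty$, which is automatic if $M=o(n)$. Tail bounds and lower bounds on $\sd(T)$ are stated for continuous time.

\subsection{Elementary bounds}
By inclusion--exclusion $p$ is smooth, and by the Markov property
\begin{equation}\label{eq:russo}
p'(t)=\sum_{S\in\cS}h(S)\,\Pr(\emptyset\ne U_t\subseteq S).
\end{equation}
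The following facts are standard; the two tail bounds in (ii) are essentially in~\cite{FLM}.

\begin{proposition}\label{prop:elem}
\begin{enumerate}[(i)]
\item For every $A\subseteq V$, $\Pr(\tau_A>s+t)\le\Pr(\tau_A>s)\Pr(\tau_A>t)$. Moreover $\E T^2\le6\Th^2$ and $\Th\le2\E T$.
\item If $X$ is balanced, then
\[
\Pr(T>t)\le ne^{-qt},\qquad \Pr(T\le t)\le\frac Mn e^{qt},\qquad \sd(T)\ge\frac1{q\sqrt{12}}.
\]
In particular $\log(n/M)-1\le q\,\E T\le\log n+1$.
\end{enumerate}
\end{proposition}

\begin{proof}
If $\tau_A>s+t$, then the coupons from $[0,s]$ and those from $(s,s+t]$ both fail to cover $A$, and these events are independent. Thus $T/\Th$ is stochastically dominated by a geometric variable of mean $2$, whose second moment is $6$. Markov's inequality gives $\Th\le2\E T$.

The first bound in (ii) is the union bound. For the second, use Chebyshev's inequality, convexity and $\sum_yq_{xy}\le Mq$:
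\[
\Pr(T\le t)\le\frac{\Var|U_t|}{(\E|U_t|)^2}=\frac1{n^2}\sum_{x,y}(e^{tq_{xy}}-1)\le\frac1{n^2}\sum_{x,y}\frac{q_{xy}}q\,e^{qt}\le\frac Mne^{qt}.
\]
A coupon contains a given non-empty set with probability at most $q$, so $p'\le q$ by~\eqref{eq:russo}. A density bounded by $q$ has variance at least $1/(12q^2)$. Integrating the tails gives the bounds on $\E T$.
\end{proof}

By (i), the variables $T/\Th$ and $T/\E T$ are uniformly integrable. So if $T$ is sharply concentrated at all, then $T/\E T\to1$ in probability.

\section{General concentration results}\label{sec:general}

\subsection{Results}\label{sec:results}
We begin with the criterion, which assumes nothing about sizes, correlations or symmetry.

\begin{theorem}\label{thm:criterion}
The covering time $T$ is sharply concentrated if and only if, for every fixed $\eps>0$,
\[
\max_{S\in\cS}\ \Pr\bigl(\tau_S>(1+\eps)\E T\bigr)\to0 .
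\]
\end{theorem}

The maximum is outside the probability, so no union bound over $\cS$ is needed. To apply the theorem one only needs a lower bound on $\E T$. For instance, it is enough to find $t\le(1+o(1))\E T$ with $\max_{S\in\cS}\sum_{x\in S}e^{-q_xt}\to0$.

Our second result is a quantitative version. Put
\[
\theta(s)=\max_{S\in\cS}\Pr(\tau_S>s),\qquad \Lambda=\max_{S\in\cS}\E\tau_S .
\]

\begin{theorem}\label{thm:quant}
The following hold for every $X$.
\begin{enumerate}[(i)]
\item If $s>0$ and $t_*=\max(s,\Th)$, then
$\|\max(s,T)-t_*\|_2\le 132\,t_*/\log(e/\theta(s))$.
\item For all $u\ge0$, $\Pr(|T-\Th|>u)\le2e^{-u/(33\Lambda)}$. In particular $\sd(T)\le66\Lambda$.
\end{enumerate}
\end{theorem}

In terms of $\Lambda$, inequality~\eqref{eq:Aldous} gives $\Var T=O(\Lambda\,\E T)$. Part (ii) replaces this by $O(\Lambda^2)$.

For balanced collectors we determine the largest possible fluctuations for every $n$ and $M$. For $n\ge2$, let $\zeta=\log(M^2/n)$ and let $w=w(n,M)$ be the positive root of
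\begin{equation}\label{eq:w}
w(w-\zeta)=\log n .
\end{equation}
For fixed $\eps>0$, the order of $w$ is $1$ when $M\le n^{1/2-\eps}$, is $\sqrt{\log n}$ when $M=\sqrt n$, and is $\log n$ when $M\ge n^{1/2+\eps}$.

\begin{theorem}\label{thm:balanced}
Let $n\ge2$.
\begin{enumerate}[(i)]
\item If $X$ is balanced, then $\sd(T)\le270\,wn/\mu$. In particular, $T$ is sharply concentrated if $M\le n^{1/2+o(1)}$, and $\sd(T)=\Theta(n/\mu)$ if $M\le n^{1/2-\eps}$ for a fixed $\eps>0$.
\item For every $M\in\{1,\dots,n\}$ there is a balanced $X$ with maximum coupon size $M$ and $\sd(T)\ge\frac1{32}wn/\mu$. If $M\ge n^{1/2+\eps}$ for a fixed $\eps>0$, its covering time is not sharply concentrated.
\end{enumerate}
\end{theorem}

Under transitivity the barrier at $\sqrt n$ disappears.

\begin{theorem}\label{thm:transitive}
If $X$ is transitive, then for all $u\ge0$
\[
\Pr\bigl(|\log(T/\Th)|>u\bigr)\le2\Bigl(\frac M{en}\Bigr)^{u/12}
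\qquad\text{and}\qquad
\frac{\sd(T)}{\E T}\le\frac{264}{\log(en/M)} .
\]
In particular, $T$ is sharply concentrated if $M=o(n)$, and $\sd(T)=\Theta(n/\mu)$ if $M\le n^{1-\eps}$ for a fixed $\eps>0$.
\end{theorem}

Suppose $M$ divides $n$ and $X$ is a uniformly random block of a partition of $V$ into $M$-sets. Then $qT$ is the maximum of $n/M$ independent standard exponentials, so $\sd(T)/\E T\ge1/\log(en/M)$. The bound is therefore sharp up to the constant. The same example shows that in the last two theorems $T$ need not be close to $n\log n/\mu$.

Our remaining results locate the threshold. The first says that the second moment may be far larger than~\eqref{eq:FLM} allows.

\begin{theorem}\label{thm:location}
Let $X$ be arbitrary and $0<\sigma\le\frac1{16}$. Let $\pi$ be a probability measure on $V$ with $\pi(S)\le\sigma$ for all $S\in\cS$, and let $\varphi:\cS\to[0,\sigma]$ be any function. For $t>0$ put
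\[
\gamma_{xy}=\E\bigl[(1_X(x)-\varphi(X))(1_X(y)-\varphi(X))\bigr],\qquad
R=\sum_{x,y}\pi_x\pi_y\,e^{t\gamma_{xy}} .
\]
Then for all $\eps\in(0,1)$,
\[
\Pr\bigl(T\le(1-\eps)(1-\sigma)^2t\bigr)\le4R\,\sigma^{\eps/24}.
\]
In particular, if $\sigma\to0$ and $R\le\sigma^{-o(1)}$, then whp $T\ge(1-o(1))t$.
\end{theorem}

For $\varphi=0$ and uniform $\pi$, the quantity $R$ is the left-hand side of~\eqref{eq:FLM}. So when $M=o(n)$, the bound $1+o(1)$ there can be relaxed to $(n/M)^{o(1)}$, at the cost of a factor $1-o(1)$ in $t$. A different choice of $\varphi$ lets us discount the average pairwise intensity $\bar q=n^{-2}\sum_{x,y}q_{xy}=\E|X|^2/n^2$.

\begin{cor}\label{cor:location}
Let $X$ be balanced with $M=o(n)$, and let $\beta=\beta(n)>1$. Suppose that $q_{xy}\le\bar q+\eta$ for all but at most $n^2/\beta$ pairs $(x,y)\in V^2$, where
\[
0\le\eta=o\Bigl(\frac{\mu\log(n/M)}{n\log\beta}\Bigr).
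\]
Then whp $T\ge(1-o(1))\frac{n\log\beta}{\mu}$. If $\beta=n^{1-o(1)}$, then whp $T=(1+o(1))\frac{n\log n}\mu$. In particular, the last conclusion holds for every balanced $X$ with $M=o(n)$ for which $q_{xy}$ is the same for all $x\neq y$.
\end{cor}

For $M=o(n)$ this gains the term $\bar q$ and a factor $\log(n/M)$ over Theorem~\ref{thm:FLM}(b). It also extends Theorem~\ref{thm:FLM}(c) from $M=o(n/\log n)$ to $M=o(n)$. Proposition~\ref{prop:rows} shows that $o(\cdot)$ cannot be replaced by $O(\cdot)$ in the condition on $\eta$.

\subsection{Proofs: a threshold inequality}\label{sec:tool}
For $0<\theta\le1$, we say that the collector is \emph{$\theta$-global at time $t$} if
\[
\Pr(\emptyset\ne U_t\subseteq S_1\cup\dots\cup S_k)\le k\theta
\qquad\text{for all $k\ge1$ and $S_1,\dots,S_k\in\cS$.}
\]

\begin{proposition}\label{prop:key}
If the collector is $\theta$-global at a time $t>0$, then
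\[
t\,\frac{d}{dt}\logit p(t)\ge\frac1{12}\log\frac e\theta .
\]
\end{proposition}

This is a Poisson form of~\cite[Theorem 1.4]{KLLM}, and Lemma~\ref{lem:hyper} is a third moment analogue of~\cite[Theorem 1.3]{KLLM}. The strategy of proof is due to those authors and to Kahn, Kalai and Linial~\cite{KKL}. We give a short direct argument because we need the inequality for all values of $p(t)$, including those near $0$ and $1$.

Fix $t$, and let $\omega_S$ be the number of copies of $S$ received by time $t$. The $\omega_S$ are independent Poisson variables with means $\lambda_S=th(S)$. For a function $g$ on $\mathbb Z_{\ge0}^{\cS}$, let $D_Sg(\omega)=g(\omega+\mathbf e_S)-g(\omega)$, where $\mathbf e_S$ is a unit vector. For a multi-index $\ba\in\mathbb Z_{\ge0}^{\cS}$ put
\[
|\ba|=\sum_Sa_S,\qquad D^{\ba}=\prod_SD_S^{a_S},\qquad
\nu(\ba)=\prod_S\frac{\lambda_S^{a_S}}{a_S!},\qquad \hat g(\ba)=\E D^{\ba}g .
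\]
The binomial theorem gives
\begin{equation}\label{eq:binom}
\sum_{\ba+\bb=\bc}\nu(\ba)\nu(\bb)=2^{|\bc|}\nu(\bc).
\end{equation}

For $z\in\mathbb R^{\cS}$ let $\psi_z(\omega)=\prod_S(1+z_S)^{\omega_S}$, with $0^0=1$, and let $\cE$ be the linear span of these functions. Taking $z\in\{-1,0\}^{\cS}$, we see that $\cE$ contains every function which depends only on the set of vanishing coordinates of $\omega$. With products of vectors taken coordinatewise, we have
\[
D^{\ba}\psi_z=z^{\ba}\psi_z,\qquad \psi_z\psi_{z'}=\psi_{z+z'+zz'},\qquad
\E\psi_z=e^{\lambda\cdot z}=\sum_{\ba}\nu(\ba)z^{\ba}.
\]
These yield two standard moment formulae for $g_1,g_2,g_3\in\cE$ (see~\cite{LP} for the general theory):
\begin{align}
\E[g_1g_2]&=\sum_{\ba}\nu(\ba)\hat g_1(\ba)\hat g_2(\ba),\label{eq:two}\\
\E[g_1g_2g_3]&=\sum_{\ba,\bb,\bc,\bd}\nu(\ba)\nu(\bb)\nu(\bc)\nu(\bd)\,
\hat g_1(\ba+\bb+\bd)\,\hat g_2(\bb+\bc+\bd)\,\hat g_3(\bc+\ba+\bd).\label{eq:three}
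\end{align}
Indeed, by linearity we may assume $g_i=\psi_{z_i}$. Both sides of~\eqref{eq:three} then equal
\[
\exp\bigl(\lambda\cdot(z_1+z_2+z_3+z_1z_2+z_2z_3+z_3z_1+z_1z_2z_3)\bigr),
\]
and the series converges absolutely. Taking $g_3=1$ gives~\eqref{eq:two}.

Let $Qg(\omega)$ be the expected value of $g$ after we delete each coupon of $\omega$ independently with probability $\frac12$, and add an independent Poisson vector with mean $\lambda/2$. The operator $Q$ preserves non-negativity, and $Q\psi_z=e^{\lambda\cdot z/2}\psi_{z/2}$. Hence $Q$ maps $\cE$ to itself and $\widehat{Qg}(\ba)=2^{-|\ba|}\hat g(\ba)$.

\begin{lemma}\label{lem:hyper}
If $g\in\cE$ and $\|D^{\bd}g\|_2\le4^{|\bd|}b$ for all $\bd$, then $\E(Qg)^3\le b\,\E g^2$.
\end{lemma}

\begin{proof}
For each $\bd$, define a symmetric matrix indexed by multi-indices by
\[
A_{\bd}(\ba,\bb)=\sqrt{\nu(\ba)\nu(\bb)}\;2^{-|\ba|-|\bb|}\,\hat g(\ba+\bb+\bd).
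\]
By~\eqref{eq:three}, $\E(Qg)^3=\sum_{\bd}8^{-|\bd|}\nu(\bd)\tr A_{\bd}^3$. By~\eqref{eq:binom} and~\eqref{eq:two}, the Hilbert--Schmidt norm satisfies
\[
\|A_{\bd}\|_{\rm HS}^2=\sum_{\bc}2^{-|\bc|}\nu(\bc)\hat g(\bc+\bd)^2\le\|D^{\bd}g\|_2^2 .
\]
Thus $\tr A_{\bd}^3\le\|A_{\bd}\|_{\rm HS}^3\le4^{|\bd|}b\,\|A_{\bd}\|_{\rm HS}^2$. Using~\eqref{eq:binom} and~\eqref{eq:two} once more,
\[
\E(Qg)^3\le b\sum_{\bc,\bd}2^{-|\bc|-|\bd|}\nu(\bc)\nu(\bd)\hat g(\bc+\bd)^2
=b\sum_{\ba}\nu(\ba)\hat g(\ba)^2=b\,\E g^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Let $f\in\cE$ be the indicator of $\{U_t=\emptyset\}$. Then $g_S=D_Sf$ is the indicator of $\{\emptyset\ne U_t\subseteq S\}$. The function $D^{\bd}g_S$ is a signed sum of $2^{|\bd|}$ shifts of $g_S$. All of them vanish unless $U_t$ is non-empty and lies in the union of $S$ and the at most $|\bd|$ coupons occurring in $\bd$. Hence
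\[
\|D^{\bd}g_S\|_2\le2^{|\bd|}\sqrt{(|\bd|+1)\theta}\le4^{|\bd|}\sqrt\theta .
\]
Since $Qg_S\ge0$, the Cauchy--Schwarz inequality and Lemma~\ref{lem:hyper} give
\begin{equation}\label{eq:expand}
\E(Qg_S)^2\le(\E Qg_S)^{1/2}\bigl(\E(Qg_S)^3\bigr)^{1/2}\le\theta^{1/4}\,\E g_S .
\end{equation}

Put $F_k=\sum_{|\ba|=k}\nu(\ba)\hat f(\ba)^2$ and $I=tp'(t)$. Note that $\lambda_S\nu(\ba)=(a_S+1)\nu(\ba+\mathbf e_S)$. From \eqref{eq:russo}, \eqref{eq:two} and~\eqref{eq:expand} we obtain
\[
\sum_{k\ge1}kF_k=\sum_S\lambda_S\E g_S^2=I,\qquad
\sum_{k\ge1}k4^{1-k}F_k=\sum_S\lambda_S\E(Qg_S)^2\le\theta^{1/4}I .
\]
Define $\ell\ge1$ by $4^{\ell-1}=\theta^{-1/4}$, so that $\ell\ge\frac16\log(e/\theta)$. As $4^u/u$ is increasing for $u\ge1$, we have $1\le\frac k\ell(1+4^{\ell-k})$ for every $k\ge1$. Therefore
\[
p(t)(1-p(t))=\sum_{k\ge1}F_k\le\frac1\ell\bigl(I+4^{\ell-1}\theta^{1/4}I\bigr)=\frac{2I}\ell ,
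\]
which proves the proposition.
\end{proof}

We shall mostly use the following integrated form.

\begin{lemma}\label{lem:integrate}
Suppose the collector is $\theta$-global at all times $t>s$, where $s\ge0$. Put $K=\frac1{12}\log(e/\theta)$, $T_*=\max(s,T)$ and $t_*=\max(s,\Th)$. Then for all $u\ge0$
\[
\Pr\bigl(|\log(T_*/t_*)|>u\bigr)\le2e^{-Ku},\qquad\text{and}\qquad\|T_*-t_*\|_2\le11\,t_*/K .
\]
\end{lemma}

\begin{proof}
Since $p(t_*)\ge\frac12$, Proposition~\ref{prop:key} gives $\logit p(t_*e^u)\ge Ku$, so $\Pr(T_*>t_*e^u)\le e^{-Ku}$. The event $T_*<t_*e^{-u}$ is empty unless $s<t_*e^{-u}$. In that case $t_*=\Th$ and $\logit p(t_*e^{-u})\le-Ku$. This proves the tail bound. If $K\ge4$, it follows that
\[
\E(T_*/t_*-1)^2\le\int_0^\infty2(e^u-1)e^u\cdot2e^{-Ku}\,du=\frac4{(K-1)(K-2)}\le\frac{11}{K^2}.
\]
If $K<4$, we use $|T_*-t_*|\le|T-\Th|$ and Proposition~\ref{prop:elem}(i) to get $\|T_*-t_*\|_2\le\sqrt7\,\Th\le11t_*/K$.
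\end{proof}

\subsection{Proofs: concentration of the covering time}
If $\emptyset\ne U_t\subseteq S_1\cup\dots\cup S_k$, then one of the sets $S_i$ is itself not covered at time $t$. Since $\theta(\cdot)$ is non-increasing, it follows that
\begin{equation}\label{eq:local}
\text{every collector is $\theta(s)$-global at all times $t\ge s$.}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
The condition is necessary because $\tau_S\le T$. Conversely, suppose that it holds. Fix $\eps>0$ and put $s=(1+\eps)\E T$. Markov's inequality gives $\logit p(s)\ge\log\eps$. By~\eqref{eq:local} and Proposition~\ref{prop:key},
\[
\logit p\bigl((1+\eps)s\bigr)\ge\log\eps+\frac{\log(1+\eps)}{12}\log\frac e{\theta(s)}\longrightarrow\infty .
\]
So whp $T\le(1+\eps)^2\E T$. As $\eps$ is arbitrary and $T/\E T$ is uniformly integrable, $\E(T/\E T-1)_+\to0$. The variable $T/\E T-1$ has mean zero, so it tends to $0$ in $L^1$.
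\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quant}]
Part (i) follows from~\eqref{eq:local} and Lemma~\ref{lem:integrate}. For (ii), Markov's inequality gives $\theta(e\Lambda)\le1/e$, and so $\theta(t)\le e^{1-t/(e\Lambda)}$ by Proposition~\ref{prop:elem}(i). Hence for all $t>0$
\[
\frac d{dt}\logit p(t)\ge\frac{\log(e/\theta(t))}{12t}\ge\frac1{12e\Lambda}\ge\frac1{33\Lambda}.
\]
Integrating from $\Th$ in both directions gives the tail bound, which implies $\E(T-\Th)^2\le4(33\Lambda)^2$.
\end{proof}

\subsection{Proofs: balanced and transitive coupons}
For a balanced collector, a single coupon is covered by about time $q^{-1}\log M$, while $V$ is not covered much before $q^{-1}\log(n/M)$. The exponent $\frac12$ is where these two times meet.

\begin{proof}[Proof of Theorem~\ref{thm:balanced}(i)]
Put $a=\log(n/M)$ and $s=(a+w)/q$. By the union bound and~\eqref{eq:w},
\[
\theta(s)\le Me^{-qs}=e^{\zeta-w}=n^{-1/w},\qquad\text{so}\qquad
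\log\frac e{\theta(s)}\ge\frac{w+\log n}w .
\]
Proposition~\ref{prop:elem}(ii) gives $q\Th\le\log(2n)$, so $t_*=\max(s,\Th)\le2(w+\log n)/q$. By Theorem~\ref{thm:quant}(i),
\[
\|\max(s,T)-t_*\|_2\le264\,w/q .
\]
Proposition~\ref{prop:elem}(ii) also gives $\Pr(qT\le a-u)\le e^{-u}$ for $u\ge0$. Therefore
\[
\|\max(s,T)-T\|_2=\|(s-T)_+\|_2\le(w+\sqrt2)/q .
\]
Since $\zeta\ge-\log n$ and $n\ge2$, equation~\eqref{eq:w} forces $w\ge\frac12$. Adding the two bounds, we get $\sd(T)\le\|T-t_*\|_2\le270w/q$.

If $M\le n^{1/2+o(1)}$, then $w\le\zeta_++\sqrt{\log n}=o(\log n)$, whereas $q\,\E T\ge(\frac12-o(1))\log n$. So $\sd(T)=o(\E T)$. If $M\le n^{1/2-\eps}$, then $w\le1/(2\eps)$, and Proposition~\ref{prop:elem}(ii) supplies the matching lower bound on $\sd(T)$.
\end{proof}

Part (ii) is proved in Section~\ref{sec:fast}.

\begin{proof}[Proof of Theorem~\ref{thm:transitive}]
On the event $U_t\neq\emptyset$, let $\xi$ be a uniformly random element of $U_t$. By transitivity, $\Pr(U_t\ne\emptyset,\ \xi=x)$ does not depend on $x$, so it is at most $1/n$. Hence for every $A\subseteq V$,
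\[
\Pr(\emptyset\ne U_t\subseteq A)\le\Pr(U_t\ne\emptyset,\ \xi\in A)\le|A|/n .
\]
The collector is thus $(M/n)$-global at all times. Lemma~\ref{lem:integrate} with $s=0$, together with $\Th\le2\E T$, gives both inequalities. The final statement follows from them and Proposition~\ref{prop:elem}(ii).
\end{proof}

\subsection{Proofs: locating the threshold}
We first bound $\Pr(T>t)$ from below by a weighted second moment, and then amplify this bound with a threshold inequality. The general plan is familiar from the work of Achlioptas and Moore~\cite{AM} and Achlioptas and Peres~\cite{AP} on random $k$-SAT. The difficulty here is that the collector need not be global. We deal with this by passing, at each time, to a subset of $V$ on which it is.

\begin{lemma}\label{lem:amplify}
Let $\pi$ and $\sigma$ be as in Theorem~\ref{thm:location}, and let $t>0$. Suppose that $\Pr(\tau_W>t)\ge\delta>0$ for every $W\subseteq V$ with $\pi(W)\ge\frac12$. Then $p((1-\eps)t)\le\sigma^{\eps/24}/\delta$ for all $\eps\in(0,1)$.
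\end{lemma}

\begin{proof}
Put $s=(1-\eps)t$, $K=\frac1{24}\log(1/\sigma)$ and $u_W(r)=\Pr(\tau_W>r)$. For $r\in[s,t]$ define
\[
\Psi(r)=\min_{W:\ \pi(W)\ge1/2}\Bigl\{\logit u_W(r)+\frac{1-\pi(W)}{\sqrt\sigma}\Bigr\}.
\]
This is a minimum of finitely many smooth non-increasing functions, so it is Lipschitz and non-increasing. Each term $\logit u_W(r)$ is at least $\log\delta$. Taking $W=V$ gives $\Psi(s)\le-\log p(s)$, so it suffices to show that $\Psi(s)\ge\log\delta+\eps K$.

Suppose not. As $K\le1/(4\sqrt\sigma)$, we then have $\Psi(r)<\log\delta+1/(4\sqrt\sigma)$ throughout $[s,t]$. Fix $r\in[s,t]$ and let $W$ attain the minimum at $r$. The last inequality forces $\pi(W)>\frac34$.

We claim that the collector on $W$ with coupon $X\cap W$ is $\sqrt\sigma$-global at time $r$. Let $A$ be a union of $k$ possible coupons. If $k\sigma>\frac14$, then $k\sqrt\sigma>1$ and there is nothing to check. Otherwise $\pi(W\setminus A)\ge\frac12$, and the minimality of $W$ gives
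\[
\logit u_W(r)-\logit u_{W\setminus A}(r)\le\pi(A)/\sqrt\sigma\le k\sqrt\sigma .
\]
The derivative of $\logit$ is greater than $1$, so
\[
\Pr(\emptyset\ne U_r\cap W\subseteq A)=u_W(r)-u_{W\setminus A}(r)\le k\sqrt\sigma ,
\]
as claimed.

Proposition~\ref{prop:key} now shows that $\logit u_W$ has derivative at most $-K/r$ at $r$. Wherever $\Psi$ is differentiable in $(s,t)$, its derivative equals that of any function attaining the minimum. So $\Psi'(r)\le-K/r$ almost everywhere, and
\[
\Psi(s)\ge\Psi(t)+K\log(t/s)\ge\log\delta+\eps K,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:location}]
We use the notation of Section~\ref{sec:tool} at time $t'=(1-\sigma)^2t$, so that $\lambda_S=t'h(S)$. For $x\in V$ define vectors $v_x,z_x\in\mathbb R^{\cS}$ and a random variable $L_x$ by
\[
v_x(S)=1_S(x)-\varphi(S),\qquad z_x(S)=-\frac{v_x(S)}{1-\varphi(S)},\qquad
L_x=e^{-\lambda\cdot z_x}\psi_{z_x}(\omega).
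\]
We have $z_x(S)=-1$ if $x\in S$, and $z_x(S)\ge0$ otherwise. So $L_x\ge0$, and $L_x=0$ unless $x\in U_{t'}$. Also $\E L_x=1$ and $\E L_xL_y=\sum_{\ba}\nu(\ba)z_x^{\ba}z_y^{\ba}$. Therefore
\begin{align*}
\E\Bigl(\sum_{x\in V}\pi_xL_x\Bigr)^2
&=\sum_{\ba}\Bigl(\sum_x\pi_xv_x^{\ba}\Bigr)^2\prod_S\frac1{a_S!}\Bigl(\frac{t'h(S)}{(1-\varphi(S))^2}\Bigr)^{a_S}\\
&\le\sum_{\ba}\Bigl(\sum_x\pi_xv_x^{\ba}\Bigr)^2\prod_S\frac{(th(S))^{a_S}}{a_S!}
=\sum_{x,y}\pi_x\pi_ye^{t\gamma_{xy}}=R .
\end{align*}
If $\pi(W)\ge\frac12$, then $Z=\sum_{x\in W}\pi_xL_x$ has $\E Z\ge\frac12$ and $\E Z^2\le R$. By Cauchy--Schwarz, $\Pr(\tau_W>t')\ge\Pr(Z>0)\ge1/(4R)$. Now apply Lemma~\ref{lem:amplify} at time $t'$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:location}]
Take $\varphi(S)=|S|/n$ and $t=q^{-1}\log\beta$. With $r_x=\frac1n\sum_yq_{xy}$, we have $\gamma_{xy}=q_{xy}-r_x-r_y+\bar q$. The average of the $r_x$ is $\bar q$, and $q_{xy}\le q$ for all pairs, so
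\[
\frac1n\sum_x(\bar q-r_x)_+=\frac1n\sum_x(r_x-\bar q)_+\le\frac1{n^2}\sum_{x,y}(q_{xy}-\bar q)_+\le\eta+\frac q\beta=:\eta' .
\]
Hence $G=\{x:r_x\ge\bar q-2\eta'\}$ has at least $n/2$ elements. Let $\pi$ be uniform on $G$, and let $\sigma=2M/n$. For $x,y\in G$ we have $\gamma_{xy}\le q_{xy}-\bar q+4\eta'$. The exceptional pairs have $\pi\otimes\pi$-measure at most $4/\beta$, so
\[
R\le e^{4\eta't}\Bigl(e^{\eta t}+\frac4\beta e^{qt}\Bigr)\le5e^{5\eta't}.
\]
Now $\eta't\le\eta t+1=o(\log(n/M))$, and Theorem~\ref{thm:location} gives the lower bound on $T$. For $\beta=n^{1-o(1)}$, the matching upper bound is in Proposition~\ref{prop:elem}(ii). Finally, if the $q_{xy}$ with $x\ne y$ are all equal, then they are at most $\bar q$, and we may take $\beta=n$ and $\eta=0$.
\end{proof}

\section{Fast coverage and sharpness}\label{sec:fast}

\subsection{Balanced coupons}
We run a lottery on a few blocks of a partition, with the odds chosen so that these blocks have a constant chance of finishing last.

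\begin{proof}[Proof of Theorem~\ref{thm:balanced}(ii)]
If $w<9$, then a uniformly random $M$-set will do, by Proposition~\ref{prop:elem}(ii). So assume $v:=w/3\ge3$. Put $a=\log(n/M)$ and $b=\log M$, so that $\zeta=b-a$. We have $b\ge\frac13\log n$, since otherwise $\zeta<-\frac13\log n$ and~\eqref{eq:w} gives $w<3$. Consequently $v(2v-\zeta)\le v(w-\zeta)\le b$. This rearranges to $a+2v\le(1+1/v)b$, and so
\begin{equation}\label{eq:singletons}
(1-1/v)(a+2v)\le b .
\end{equation}

Partition $V$ into $\lceil n/M\rceil\le2e^a$ blocks, all of size $M$ except possibly one smaller block. Mark $k=\lfloor e^{a/v}\rfloor$ of the blocks of size $M$. Give weight $1$ to each unmarked block, weight $1/v$ to each marked block, and weight $1-1/v$ to each singleton inside a marked block. Choose $X$ among these sets with probability proportional to its weight. The sets containing any given element have total weight $1$. So $X$ is balanced, and the weights are the arrival rates when time is measured in units of $1/q$. The union bound gives
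\[
\Pr(qT>a+v)\le ke^{-(a+v)/v}+2e^{-v}\le e^{-1}+2e^{-3}<\tfrac12 .
\]

By~\eqref{eq:singletons}, each singleton has probability at least $1/M$ of not arriving by time $(a+2v)/q$. So at that time the marked blocks fail to be covered independently, each with probability at least $(1-e^{-1})e^{-a/v-2}$. Since $k\ge\frac12e^{a/v}$,
\[
\Pr(qT>a+2v)\ge1-\exp\bigl(-\tfrac12e^{-2}(1-e^{-1})\bigr)>\tfrac1{25}.
\]
Comparing $T$ with an independent copy, we get $\Var(qT)\ge v^2/50$, and hence $\sd(T)\ge w/(32q)$.

If $M\ge n^{1/2+\eps}$, then $w>\zeta\ge2\eps\log n$. The ratio $(a+2v)/(a+v)$ is then bounded away from $1$, so the last two displays rule out sharp concentration.
\end{proof}

\subsection{Transitive coupons}
We now return to Example~\ref{ex:rows}, in which $n=mN$ and $\mu=M=N$.

\begin{proposition}\label{prop:rows}
\begin{enumerate}[(i)]
\item Fix $m\ge2$, let $N\to\infty$ and put $\rho=(\log N)^{-1/2}$. For $X_\rho$, the variable $\rho T/m$ converges in distribution to the maximum of $m$ independent standard exponentials. Thus $\E T\to\infty$, but $T$ is not sharply concentrated.
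\item Let $m\to\infty$ and $\rho=2\log m/\log n$. Then $X_\rho$ satisfies
$q_{xy}\le\bar q+\frac{2\mu\log(n/M)}{n\log n}$ for all $x\ne y$, yet whp $T\le(\frac12+o(1))\frac{n\log n}\mu$.
\item Let $m\ge4$ and $\rho=\frac{m-2}{2m-2}$. Then $X_\rho$ and $Y_2$ have the same $q_{xy}$ for all $x,y$, while
\[
\Th(X_\rho)\le3m\log(2m)\qquad\text{and}\qquad\Th(Y_2)\ge\tfrac m2\log(N/2).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
For the $X_\rho$-collector, let $T^{\rm row}$ be the time by which every row has arrived as a coupon. Then $T\le T^{\rm row}$, and $\rho T^{\rm row}/m$ is the maximum of $m$ independent standard exponentials.

Suppose that a row receives $j$ independent uniformly random $(N/r)$-subsets, where $r\ge2$. The number of its uncovered elements has mean at least $N2^{-j}$. By negative correlation its variance is at most its mean, so the row is covered with probability at most $2^j/N$. If instead the number of subsets is Poisson with mean $\kappa$, averaging gives
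\begin{equation}\label{eq:row}
\Pr(\text{the row is covered})\le e^{\kappa}/N .
\end{equation}

\noindent\textbf{Part (i).} By~\eqref{eq:row}, whp the copies of $Y_m$ cover no row by time $\frac12\log N$. Also whp $T^{\rm row}<\frac12\log N$. So whp $T=T^{\rm row}$.

\noindent\textbf{Part (ii).} Here $\bar q=m^{-2}$, and $q_{xy}\le\rho/m+m^{-2}$ for $x\ne y$. Moreover whp $T^{\rm row}=(1+o(1))m\log m/\rho=(\frac12+o(1))m\log n$.

\noindent\textbf{Part (iii).} For $Y_r$ and $x\ne y$, the intensity $q_{xy}$ equals $\frac{N/r-1}{m(N-1)}$ if $x$ and $y$ share a row, and $\frac{1-1/r}{m(m-1)}$ otherwise. Both expressions are affine in $1/r$, and $\rho+(1-\rho)/m=\frac12$. So the intensities agree. Since $\rho\ge\frac13$, we have $\Pr(T^{\rm row}>t)\le me^{-t/(3m)}$, which gives the first bound. The second follows from~\eqref{eq:row} with $\kappa=2t/m$.
\end{proof}

Part (i) shows that no constant $c>0$ is small enough to make all transitive uniform collectors with $\mu\le cn$ sharply concentrated. Part (ii) is the promised sharpness of Corollary~\ref{cor:location}.

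Part (iii) concerns the other problem in~\cite[Section 6]{FLM}, that of estimating $\Th$ for transitive uniform collectors from $\mu$ and the $q_{xy}$. Proposition~\ref{prop:elem} confines $q\Th$ to the interval $[\log\frac n{2\mu},\log2n]$. Our two collectors have identical data and lie within constant factors of opposite ends of this interval. In the worst case, therefore, knowing all the pairwise intensities improves the elementary bounds by at most a constant factor.

\section{Applications}\label{sec:appl}

\subsection{Random translates and dominating sets}
Consider Example~\ref{ex:group}, for a group of order $n$. By Theorem~\ref{thm:transitive}, the number of random translates of $A$ needed to cover the group is sharply concentrated for every $A$ of size $o(n)$. If $|A|\le n^{1-\eps}$ for a fixed $\eps>0$, its standard deviation is $O(n/|A|)$.

Next, draw uniformly random vertices of an $n$-vertex graph until they form a dominating set, so that the coupons are closed neighbourhoods. The number of draws is sharply concentrated for all regular graphs of degree at most $n^{1/2+o(1)}$, by Theorem~\ref{thm:balanced}. The same holds for all vertex-transitive graphs of degree $o(n)$, by Theorem~\ref{thm:transitive}.

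\subsection{Covering a compact space with random balls}
Cover a compact metric space by closed balls of radius $r$ with i.i.d.\ centres. Suppose that every ball of radius $r/2$ contains a given centre with probability at least $\alpha>0$, and that every ball of radius $r$ can be covered by $d$ balls of radius $r/2$. Aldous~\cite{A22} showed that the number of balls needed has variance $O(d\,\E T/\alpha)$. We can remove the dependence on $\E T$.

\begin{cor}
In this setting, $\sd(T)\le66(1+\log d)/\alpha$.
\end{cor}

\begin{proof}
A ball of radius $r$ is covered once each of its $d$ smaller balls contains a centre. This fails at time $t$ with probability at most $de^{-\alpha t}$, so the expected covering time of the ball is at most $(1+\log d)/\alpha$. Take finite sets $V_1\subseteq V_2\subseteq\cdots$ with dense union. Theorem~\ref{thm:quant}(ii) gives the claimed bound for each $\tau_{V_j}$. A finite union of closed balls is closed, so $\tau_{V_j}\uparrow T$. By compactness $\E T^2<\infty$, and hence the variances converge.
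\end{proof}

\section{Concluding remarks}
Theorem~\ref{thm:criterion} applies to coupons of linear size, such as those of random $k$-SAT or graph colouring with a fixed number of colours. There, however, covering one coupon may be as hard to analyse as covering $V$, and Proposition~\ref{prop:rows}(i) shows that transitivity and uniformity alone cannot settle the matter. Our results also do not give the asymptotic value of $T$ for a general fast collector.

We have not tried to optimise the absolute constants. For the classical collector on $m$ coupons, $\sd(T)/\E T$ is asymptotic to $\pi/(\sqrt6\log m)$, which suggests the following question.

\begin{problem}
Is it true that every transitive collector with $M=o(n)$ satisfies
\[
\frac{\sd(T)}{\E T}\le\frac{\pi/\sqrt6+o(1)}{\log(n/M)}\ ?
\]
\end{problem}

\end{document}
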